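\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title[Error estimate for CBO with average drift]{A short proof of the error estimate for the CBO algorithm with average drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus based optimization, average drift, error estimate}

\begin{document}

\begin{abstract}
We give a short proof of the convergence theorem and error estimate of Bae, Ha, Min, Yoo and Yoon for consensus based optimization with average drift (Ad-CBO). The distance travelled by a particle is at most the initial diameter of the swarm times a finite random variable which depends only on the noise. Hence, with positive probability, the swarm starts and stays near any prescribed point in the support of the initial law. This proves the error estimate with error term zero, for every inverse temperature and every continuous objective function. The proof needs no moment bounds for the initial data, no martingale convergence theorem, no exponential functional and no Laplace principle.
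\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Consensus based optimization (CBO) \cite{PTTM,CJLZ} searches for a minimum of a function $L$ without using its derivatives. A swarm of particles is attracted to its own average, taken with weights $e^{-\beta L}$, and is perturbed by noise. The mean-field theory can be found in \cite{CCTT,FKR}. For a finite swarm driven by a common noise, Ha, Jin and Kim \cite{HJK1,HJK2} proved that the particles converge to one random point $\bx_\infty$, and they estimated the essential infimum of $L(\bx_\infty)$. Bae, Ha, Min, Yoo and Yoon \cite{BHMYY} added an \textit{average drift} to the dynamics. Their main theorem states that, for a Lipschitz objective function and well-prepared Gaussian initial data, the resulting Ad-CBO algorithm converges and
\begin{equation}\label{A-1}
\essinf_{\omega\in\Omega}L(\bx_\infty(\omega))\le\essinf_{\omega\in\Omega}L(\bx_0(\omega))+E(\beta),\qquad \lim_{\beta\to\infty}E(\beta)=0.
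\end{equation}

The proof in \cite{BHMYY} follows the scheme of \cite[Theorems 3.1 and 3.2]{HJK2}. One bounds moments of the spread of the swarm, obtains $\bx_\infty$ by martingale convergence, controls the loss of $\bbe[e^{-\beta L(\bx_n^i)}]$ at each step, absorbs the total loss by a smallness assumption, and applies the Laplace principle. The recent Hilbert space analysis \cite[Theorems 3.4 and 4.3]{HHK} has the same structure. A variant in \cite[Appendix A]{HJK2} avoids the Laplace principle, but still imposes a condition on $\beta$ and the initial data. An estimate of the same type for noisy objective functions is given in \cite{BM}.

In this paper, we replace this scheme by two observations. First, every sample path satisfies
\[
\mbox{length of the trajectory of a particle}\ \le\ K\times\mbox{initial diameter of the swarm},
\]
where $K$ is a function of the noise alone and $\bbe[K]$ is a convergent geometric series. This gives the existence of $\bx_\infty$ (Theorem \ref{T3.3}).

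Second, $K$ is independent of the initial data. So there is a positive probability that $K$ is moderate and that all particles start very close to a given point in the support of the initial law. In that event $\bx_\infty$ is close to this point as well. This gives \eqref{A-1} with $E\equiv0$ (Theorem \ref{T3.4}). Of the hypotheses in \cite{BHMYY}, we keep only the continuity of $L$, the i.i.d.\ sampling and one of the conditions on the parameters.

The individual ingredients are known. The product formula for differences of particles is from \cite{HJK1,HJK2}. The bound of an increment by the coordinate diameter appears in Ko, Ha, Jin and Kim \cite{KHJK}, and the increments are also summed in \cite{BHMYY}. In \cite[Remark 3.16]{BM}, an estimate such as \eqref{A-1} is interpreted as success with positive probability. That a sample falls near a minimizer with positive probability is the classical argument for random search \cite{SW}, and a related argument is used for a different CBO scheme in \cite{BHW}. Our contribution is to separate the noise from the initial data in the bound above, and to deduce the error estimate from their independence. We are not aware of an earlier proof along these lines.

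Section \ref{sec:2} describes the model and states the theorem of \cite{BHMYY}. Section \ref{sec:3} contains the whole proof, which uses no result from the works cited above. Section \ref{sec:4} summarizes the paper, and Appendix \ref{apdx} relaxes the remaining condition on the parameters.

\medskip
\noindent{\bf Notation}: We write $[N]:=\{1,\dots,N\}$. For $\bx=(x^1,\dots,x^d)$ and $\by=(y^1,\dots,y^d)$, we put
\[
\|\bx\|_\infty:=\max_{l\in[d]}|x^l|,\qquad \bx\odot\by:=(x^1y^1,\dots,x^dy^d).
\]
The support of a probability measure $\mu$ on $\bbr^d$, denoted by $\supp\mu$, is the set of points all of whose neighborhoods have positive measure. It satisfies $\mu(\supp\mu)=1$. An empty product equals $1$.

\section{Preliminaries}\label{sec:2}

In this section, we recall the algorithm and the statement to be proved. Fix a continuous function $L:\bbr^d\to\bbr$ and parameters $h,\lambda_0,\beta>0$ and $\lambda_1,\sigma\ge0$. The discrete Ad-CBO algorithm moves $N$ particles $\bx_n^i=(x_n^{i,1},\dots,x_n^{i,d})$ by the rule
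\begin{equation}\label{discrete}
\bx_{n+1}^i=\bx_n^i-\lambda_0h(\bx_n^i-{\bf M}_{\beta,n})-\lambda_1h(\bar\bx_n-{\bf M}_{\beta,n})-\sigma(\bx_n^i-{\bf M}_{\beta,n})\odot{\bf W}_{h,n}
\end{equation}
for $n\ge0$ and $i\in[N]$, where
\[
\bar\bx_n:=\frac1N\sum_{j=1}^N\bx_n^j,\qquad
{\bf M}_{\beta,n}:=\frac{\sum_{j=1}^Ne^{-\beta L(\bx_n^j)}\bx_n^j}{\sum_{j=1}^Ne^{-\beta L(\bx_n^j)}}.
\]
All random variables are defined on a probability space $(\Omega,\mathcal F,\bbp)$. The components $W_{h,n}^l$ of the noise, $n\ge0$, $l\in[d]$, are i.i.d.\ with law $\mathcal N(0,h)$. The initial data $\bx_0^1,\dots,\bx_0^N$ are i.i.d.\ copies of a random vector $\bx_0$ with law $\mu$, and they are independent of the noise.

The first condition on the parameters in \cite{BHMYY} is
\begin{equation}\label{cond}
0<\lambda_0h<1,\qquad \sigma\sqrt h<\frac{1-\lambda_0h}{y^*},
\end{equation}
where $y^*>0$ is the solution of
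\begin{equation}\label{ystar}
\erf\Big(\frac{y^*}{\sqrt2}\Big)+\frac1{y^*}\sqrt{\frac\pi2}\,e^{-(y^*)^2/2}=\frac1{1-\lambda_0h}.
\end{equation}
We also set
\[
\alpha:=\bbe\big|1-\lambda_0h-\sigma W_{h,0}^1\big|.
\]

\begin{theorem}[{\cite[Theorems 3.7 and 3.8]{BHMYY}}]\label{T2.1}
Suppose that \eqref{cond} holds, that $(1-\lambda_0h)^2+\sigma^2<1$, and that $\bx_0$ has independent components $x_0^l\sim\mathcal N(0,s_l^2)$ with $s_l>0$. Then all particles of \eqref{discrete} converge almost surely to one random vector $\bx_\infty$. Suppose in addition that the following conditions hold.
\begin{enumerate}
\item[(i)] $L$ is bounded and Lipschitz with constant $C_L$, and $L_\sharp:=\inf L$.
\item[(ii)] For some $\varepsilon\in(0,1)$,
\begin{equation}\label{small}
(1-\varepsilon)\,\bbe\big[e^{-\beta L(\bx_0)}\big]\ge\beta C_Le^{-\beta L_\sharp}
\bigg(\frac{2(\lambda_0+\lambda_1)h\tilde C}{1-\alpha}+\frac{2\sigma\sqrt{h\tilde C}}{1-\sqrt{(1-\lambda_0h)^2+\sigma^2}}\bigg),
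\end{equation}
where $\tilde C:=4\sqrt{3N}\max\big\{\sum_ls_l,\ \sum_ls_l^2\big\}$.
\end{enumerate}
Then \eqref{A-1} holds for some function $E:[0,\infty)\to\bbr$.
\end{theorem}

From now on, $\mu$ is an arbitrary probability measure, $L$ is an arbitrary continuous function, and $\beta>0$ is arbitrary.

\section{Convergence and error estimate for discrete Ad-CBO}\label{sec:3}

In this section, we prove Theorem \ref{T2.1} with $E\equiv0$, assuming only \eqref{cond}. We set
\[
D_0:=\max_{i,j\in[N]}\|\bx_0^i-\bx_0^j\|_\infty,\qquad
P_n^l:=\prod_{k=0}^{n-1}\big|1-\lambda_0h-\sigma W_{h,k}^l\big|,
\]
and
\begin{equation}\label{K}
K:=\sum_{l=1}^d\sum_{n=0}^\infty\Big((\lambda_0+\lambda_1)h+\sigma|W_{h,n}^l|\Big)P_n^l.
\end{equation}
The random variable $K$ does not involve $L$, $\beta$, $N$ or the initial data.

\begin{lemma}\label{L3.1}
For a solution process to \eqref{discrete} and all $n\ge0$, $i,j\in[N]$, $l\in[d]$, one has
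\begin{align*}
&(i)~~|x_n^{i,l}-x_n^{j,l}|\le P_n^lD_0.\\
&(ii)~~|x_{n+1}^{i,l}-x_n^{i,l}|\le\Big((\lambda_0+\lambda_1)h+\sigma|W_{h,n}^l|\Big)P_n^lD_0.
\end{align*}
\end{lemma}

\begin{proof}
(i) Subtracting the equations \eqref{discrete} for $i$ and $j$ gives
\[
x_{n+1}^{i,l}-x_{n+1}^{j,l}=(1-\lambda_0h-\sigma W_{h,n}^l)(x_n^{i,l}-x_n^{j,l}),
\]
and the claim follows by induction on $n$.

\smallskip
\noindent(ii) By (i), the numbers $x_n^{1,l},\dots,x_n^{N,l}$ lie in an interval of length $P_n^lD_0$, and so do their convex combinations $\bar x_n^l$ and $M_{\beta,n}^l$. Thus $|x_n^{i,l}-M_{\beta,n}^l|$ and $|\bar x_n^l-M_{\beta,n}^l|$ are at most $P_n^lD_0$. We insert these two bounds in \eqref{discrete}.
\end{proof}

\begin{lemma}\label{L3.2}
Suppose that \eqref{cond} holds. Then $\alpha<1$ and $K<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $a:=1-\lambda_0h>0$ and $Z\sim\mathcal N(0,1)$. Since $Z$ is symmetric and $|a-t|+|a+t|=2\max\{a,|t|\}$ for $t\in\bbr$, condition \eqref{cond} gives
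\[
\alpha=\bbe\max\big\{a,\sigma\sqrt h|Z|\big\}\le a\,\bbe\max\Big\{1,\frac{|Z|}{y^*}\Big\}
=a\bigg(\erf\Big(\frac{y^*}{\sqrt2}\Big)+\frac1{y^*}\sqrt{\frac2\pi}\,e^{-(y^*)^2/2}\bigg)<1.
\]
The two terms in parentheses come from $|Z|\le y^*$ and $|Z|>y^*$, and the last inequality follows from \eqref{ystar} and $2/\pi<\pi/2$. Since the $W_{h,n}^l$ are independent and $\bbe|W_{h,n}^l|\le\sqrt h$, we obtain
\[
\bbe[K]\le d\Big((\lambda_0+\lambda_1)h+\sigma\sqrt h\Big)\sum_{n=0}^\infty\alpha^n<\infty.\qedhere
\]
\end{proof}

We can now construct the consensus state.

\begin{theorem}[Convergence to a consensus state]\label{T3.3}
Suppose that \eqref{cond} holds. Then, for a solution process to \eqref{discrete}, there is a random vector $\bx_\infty$ such that, almost surely,
\begin{equation}\label{C-1}
\lim_{n\to\infty}\bx_n^i=\bx_\infty\quad\mbox{and}\quad\|\bx_\infty-\bx_0^i\|_\infty\le KD_0,\qquad i\in[N].
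\end{equation}
\end{theorem}

\begin{proof}
We work on the event $\{K<\infty\}$, which has probability one by Lemma \ref{L3.2}. Summing Lemma \ref{L3.1} (ii) over $l$ and $n$ yields
\[
\sum_{n=0}^\infty\|\bx_{n+1}^i-\bx_n^i\|_\infty\le KD_0.
\]
Hence $\bx_n^i$ converges to a point within distance $KD_0$ of $\bx_0^i$. Moreover, $\lambda_0h\sum_nP_n^l\le K$ implies $P_n^l\to0$, so the $N$ limits coincide by Lemma \ref{L3.1} (i).
\end{proof}

For the error estimate, we fix a number $R>0$ with $\bbp(K\le R)\ge1/2$. By Markov's inequality, $R=2\bbe[K]$ will do.

\begin{theorem}[Error estimate]\label{T3.4}
Suppose that \eqref{cond} holds. Then the consensus state satisfies
\begin{equation}\label{C-2}
\bbp\Big(\|\bx_\infty-\bz\|_\infty\le(1+2R)r\Big)\ge\frac12\,\bbp\Big(\|\bx_0-\bz\|_\infty\le r\Big)^N,\qquad\forall~\bz\in\bbr^d,~r>0,
\end{equation}
and
\begin{equation}\label{C-3}
\essinf_{\omega\in\Omega}L(\bx_\infty(\omega))\le\essinf_{\omega\in\Omega}L(\bx_0(\omega)).
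\end{equation}
\end{theorem}

\begin{proof}
We prove the two estimates in turn.

\smallskip
\noindent$\bullet$ Step A (Derivation of \eqref{C-2}): Consider the event
\[
G:=\{K\le R\}\cap\bigcap_{i=1}^N\big\{\|\bx_0^i-\bz\|_\infty\le r\big\}.
\]
The $N+1$ events in this intersection are independent, so $\bbp(G)$ is at least the right-hand side of \eqref{C-2}. On $G$ we have $D_0\le2r$, and \eqref{C-1} gives
\[
\|\bx_\infty-\bz\|_\infty\le\|\bx_0^1-\bz\|_\infty+KD_0\le(1+2R)r.
\]

\noindent$\bullet$ Step B (Derivation of \eqref{C-3}): Let $\bz\in\supp\mu$. The right-hand side of \eqref{C-2} is then positive for every $r>0$, so $\bx_\infty$ belongs to each neighborhood of $\bz$ with positive probability. For $\delta>0$, the open set $\{\by:L(\by)<L(\bz)+\delta\}$ is such a neighborhood. Letting $\delta\to0$, we find
\[
\essinf_{\omega\in\Omega}L(\bx_\infty(\omega))\le L(\bz),\qquad\forall~\bz\in\supp\mu.
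\]
Since $\bx_0\in\supp\mu$ almost surely, \eqref{C-3} follows.
\end{proof}

Theorems \ref{T3.3} and \ref{T3.4} contain Theorem \ref{T2.1}, with $E\equiv0$, so its proof is complete.

\begin{remark}\label{R3.5}
Let $\mu$ be Gaussian as in Theorem \ref{T2.1}, and let $L_\sharp=\inf L$ be finite.
\begin{enumerate}
\item Since $\supp\mu=\bbr^d$, the estimate \eqref{C-3} becomes the identity
\[
\essinf_{\omega\in\Omega}L(\bx_\infty(\omega))=L_\sharp,\qquad\forall~\beta>0.
\]
The error term constructed in the proof in \cite{BHMYY} is
\[
E(\beta)=-\frac1\beta\log\bbe\big[e^{-\beta(L(\bx_0)-L_\sharp)}\big]-\frac1\beta\log\varepsilon>0,
\]
so that explicit bound also follows from \eqref{C-3}. Furthermore, if $C_L>0$ and the other data are fixed, then \eqref{small} confines $\beta$ to a bounded interval, as one sees on multiplying it by $e^{\beta L_\sharp}$ (compare \cite[Remark 3.1]{HJK2}). Theorem \ref{T3.4} has no such restriction.

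\item The bound \eqref{C-2} is uniform in $\beta$. Thus, for each $\delta>0$, there is $p_\delta>0$ such that $\bbp(L(\bx_\infty)<L_\sharp+\delta)\ge p_\delta$ for all $\beta$. Consequently,
\[
L_\sharp\le-\frac1\beta\log\bbe\big[e^{-\beta L(\bx_\infty)}\big]\le L_\sharp+\delta-\frac1\beta\log p_\delta.
\]
The middle term is the quantity through which \cite{BHMYY} controls the essential infimum. We see that it also tends to $L_\sharp$ as $\beta\to\infty$, without \eqref{small}.

\item The essential infimum of $L(\bx_\infty)$ in \eqref{A-1} cannot be replaced by its expectation, if the estimate is to hold for all $\beta$. Indeed, let $L$ be nonconstant, and apply \eqref{C-2} at a point $\bz$ with $L(\bz)>L_\sharp$. We get $\delta,p>0$ such that $\bbp(L(\bx_\infty)>L_\sharp+\delta)\ge p$ for all $\beta$. Hence, for fixed $N$ and $\mu$, the value $L(\bx_\infty)$ does not converge to $L_\sharp$ in probability as $\beta\to\infty$.
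\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:4}

We have derived the convergence theorem and the error estimate of \cite{BHMYY} from one pathwise bound on the length of a trajectory and from the independence of the noise and the initial data. The error term can be taken to be zero, and the Lipschitz, Gaussian and smallness assumptions are unnecessary. The only property of ${\bf M}_{\beta,n}$ that we used is that it is a convex combination of the particles. An estimate of the form \eqref{A-1} therefore does not detect the benefit of the Gibbs weights or of the average drift. For that purpose one would need a lower bound on the probability of success which improves with $N$, $\beta$ or $\lambda_1$. The bound \eqref{C-2} is not of this kind, and we do not address this question here.

\appendix
\section{Finiteness of $K$ for larger noise}\label{apdx}

This appendix is not needed for Theorem \ref{T2.1}. Condition \eqref{cond} entered Theorems \ref{T3.3} and \ref{T3.4} only through the almost sure finiteness of $K$, which also guarantees the existence of $R$. Both theorems thus remain valid when \eqref{cond} is replaced by the hypothesis of the next lemma. The inner sums in \eqref{K} are perpetuities, and the lemma is a special case of the classical convergence criterion for such series \cite{V,GM}.

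\begin{lemma}
Suppose that $\Lambda:=\bbe\log|1-\lambda_0h-\sigma W_{h,0}^1|<0$. Then $K<\infty$ almost surely.
\end{lemma}

\begin{proof}
Fix $l\in[d]$. By the strong law of large numbers, $(P_n^l)^{1/n}\to e^\Lambda<1$ almost surely. By the Borel--Cantelli lemma, almost surely $|W_{h,n}^l|\le n$ for all large $n$. The series in \eqref{K} then converges by the root test.
\end{proof}

Jensen's inequality gives $\Lambda\le\log\alpha$, so \eqref{cond} implies $\Lambda<0$. If $\Lambda>0$, then $P_n^l\to\infty$ almost surely, and particles with distinct initial positions do not reach a consensus. The role of the sign of $\Lambda$ in consensus formation is pointed out in \cite[Section 4.1]{BHMYY}; see also \cite{GHN}.

\end{document}
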